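# Exponential multistability in Generalized Lotka-Volterra equations with Gaussian interactions: the critical reciprocity is zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stable, uninvadable equilibria of the Generalized Lotka-Volterra equations with $S\to\infty$ species, equal carrying capacities, and Gaussian interactions of mean $\mu/S$, variance $\sigma^2/S$ and reciprocity $\gamma\in(-1,1)$. Earlier Kac-Rice calculations concluded that the multiple equilibria phase contains no such equilibria below a positive critical reciprocity, estimated as $0.373$ and later as $0.549$. We prove that the critical value is zero. For $\gamma\le0$ and $\sigma>\sqrt2/(1+\gamma)$ there is typically no stable equilibrium. For every $\gamma>0$ there are typically exponentially many, provided that $\sigma$ is large enough and $\mu\ge10\sigma^2\sqrt{\log\sigma}$. A condition of this order on $\mu$ is necessary at large $\sigma$. Under it, the transition occurs at $\log\sigma\sim\gamma^{-2}$ as $\gamma\to0^+$, and we obtain the first two terms of the quenched complexity of stable equilibria as $\sigma\to\infty$. The results hold both for the restricted interaction matrix and for the Jacobian of the dynamics.

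## 1 Introduction

A system that descends a confining energy landscape always has somewhere to stop, since the landscape has minima. With non-reciprocal interactions there is no landscape and no such guarantee. The dynamical equations may have exponentially many equilibria, all of them unstable. For an ecosystem, the distinction decides whether a species pool supports many alternative stable communities or none. One would like to know how much reciprocity the first scenario requires.

The Kac-Rice formalism turns this into a counting problem. For isotropic random vector fields, the average numbers of equilibria and of stable equilibria were computed in [4, 5]. These *annealed* quantities can be dominated by rare samples, so they do not show that a typical system has any stable equilibrium. Typical, or *quenched*, counts are harder to obtain. They have been treated rigorously in a non-gradient spherical model by the second moment method [6], and with replicas for isotropic fields [7].

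The Generalized Lotka-Volterra equations are described by a mean competition $\mu$, a variability $\sigma$ and a reciprocity $\gamma$. The cavity method predicts a multiple equilibria phase for $\sigma>\sigma_c=\sqrt2/(1+\gamma)$ [8]; the rigorous works [9, 10] concern the regime of a unique equilibrium. Ros, Roy, Biroli and Bunin [1] (see also [2]) computed the replica symmetric complexity at $\gamma=0$ and found all uninvadable equilibria to be unstable. From the numerical solution of the annealed equations they concluded that this persists, at every $\sigma$, up to $\gamma_c=0.373$. They left open whether typical systems have stable equilibria above that value. Louis-Sarrola and Ros [3] extended the replica calculation to $\gamma\in[0,1]$. They named the phases without and with stable uninvadable equilibria *fragile* and *robust*, and fitted a boundary that tends to $\gamma\approx0.549$ as $\sigma\to\infty$.

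Here we prove that no positive threshold exists. For Gaussian interactions and equal carrying capacities, the multiple equilibria phase is entirely fragile when $-1<\gamma\le0$. For every $0<\gamma<1$ it is robust at large $\sigma$, provided that $\mu\ge10\sigma^2\sqrt{\log\sigma}$. Under this condition the boundary approaches $\gamma=0$ as $1/\sqrt{\log\sigma}$, which is too slow to be seen by extrapolating in $1/\sigma$. A comparable dependence on the sign of the correlation is known for the average number of fixed points of asymmetric Ising networks [11], and the annealed boundary of [5] also vanishes logarithmically. Our statements concern typical samples, and the proofs use no replicas.

To construct stable equilibria we count approximate ones with equal abundances. We then combine a second moment bound with concentration of measure, an idea that goes back to Frieze [12]. The main step is to correct an approximate equilibrium to an exact and stable one, almost up to May's stability bound. To exclude stable equilibria we use the Kac-Rice formula, together with a proof that May's bound applies to all equilibria at once.

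Section 2 defines the model and states the results. Section 3 constructs stable equilibria, and Section 4 bounds their number from above. Section 5 assembles the phase diagram, and Section 6 concludes. Two random matrix estimates are proved in the Appendices.

## 2 The model and its fragile and robust phases

The abundances $N_i\ge0$, $i=1,\dots,S$, evolve according to
$$
\frac{dN_i}{dt}=N_iF_i(N),\qquad F_i(N)=\kappa-N_i-\sum_j\alpha_{ij}N_j,\qquad \alpha_{ij}=\frac\mu S-\frac\sigma{\sqrt S}W_{ij}. \tag{1}
$$
The matrix $W$ is centered Gaussian, with $\mathbb E\,W_{ij}W_{kl}=\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}$. This is the model of [1]. The parameters $\kappa,\sigma>0$, $\mu\in\mathbb R$ and $\gamma\in(-1,1)$ are fixed, and all estimates are for $S$ large enough in terms of them.

A square matrix with the covariance of $W/\sqrt k$ is called *elliptic of variance $1/k$*. Its law is invariant under orthogonal conjugation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1\le s_2\le\cdots$ for singular values. The standard Gaussian density and distribution function are $g$ and $\Phi$, and $\bar\Phi=1-\Phi$.

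### 2.1 Equilibria and their stability: two matrices

An *uninvadable equilibrium* with support $I$ satisfies $N_i>0$, $F_i=0$ on $I$, and $N_i=0$, $F_i<0$ outside $I$. Almost surely each support carries at most one equilibrium, and no absent species has $F_i=0$. For $|I|=k$ we use the diversity $\phi=k/S$ and the parameter
$$
b=\frac1{\sigma\sqrt\phi}.
$$
May's bound [13] is $\phi\le\phi_{\rm May}=[\sigma(1+\gamma)]^{-2}$, that is, $b\ge1+\gamma$. Note that $\sigma>\sigma_c$ is equivalent to $\phi_{\rm May}<1/2$.

Two matrices are attached to an equilibrium:
$$
H=-(\mathrm{Id}+\alpha)_{II},\qquad J=\mathrm{diag}(N_I)\,H .
$$
Stability is defined through $H$ in [1, 3], whereas the linearized dynamics of the coexisting species is governed by $J$. We treat both. Call a matrix *stable* if all its eigenvalues have negative real part, and *unstable* if one has positive real part. Among the uninvadable equilibria:

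- $\mathcal N^-$ counts those for which $H$ and $J$ are both stable;
- $\mathcal N^+$ counts those for which at least one of $H,J$ is not unstable.

The number of stable equilibria in the sense of [1, 3] lies between $\mathcal N^-$ and $\mathcal N^+$. So does the number of asymptotically stable equilibria of (1).

### 2.2 Counting stable equilibria: the results

We call the parameters *fragile* if $\mathbb E\,\mathcal N^+\le e^{-cS}$ for some $c>0$. We call them *robust* if $\mathbb P(\mathcal N^-\ge e^{cS})\ge1-e^{-cS}$ for some $c>0$. The existence results assume
$$
\mu\ge10\,\sigma^2\sqrt{\log\sigma}. \tag{2}
$$
This plays the role of the requirement in [1] that the counted equilibria lie outside the unbounded phase.

**Theorem 1 (critical reciprocity).**

(i) Let $-1<\gamma\le0$ and $\mu\in\mathbb R$. Then $\mathbb E\,\mathcal N^+\le e^{o(S)}$ for every $\sigma$, and the parameters are fragile for every $\sigma>\sigma_c$.

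(ii) Let $0<\gamma<1$. There is $\sigma_1(\gamma)$ such that the parameters are robust whenever $\sigma\ge\sigma_1(\gamma)$ and (2) holds.

**Theorem 2 (transition line).** There are absolute constants $\gamma_0,C>0$ with the following property. Let $0<\gamma<\gamma_0$ and $\sigma>\sigma_c$.

(i) If $\log\sigma\le\gamma^{-2}-C\gamma^{-1}\log(1/\gamma)$, the parameters are fragile for every $\mu$.

(ii) If $\log\sigma\ge\gamma^{-2}+C\gamma^{-1}\log(1/\gamma)$ and (2) holds, they are robust.

To describe the complexity, set
$$
\ell=\log\sigma,\qquad \Theta=\frac{2\gamma}{1+\gamma}\,\ell-2\sqrt\ell .
$$

**Theorem 3 (complexity).** There are absolute constants $\sigma_0,C_0$ such that the following holds for $\sigma\ge\sigma_0$ and $0\le\gamma<1$.

(a) For every $\mu$,
$$\limsup_{S\to\infty}\frac1S\log\mathbb E\,\mathcal N^+\le\phi_{\rm May}(\Theta_++C_0\log\ell).$$
The parameters are fragile if $\Theta\le-C_0\log\ell$, and also if $\mu\le\frac12\sigma^2\sqrt\ell$.

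(b) If $\Theta>C_0\log\ell$ and (2) holds, then there is $c>0$ such that, with probability at least $1-e^{-cS}$,
$$\frac1S\log\mathcal N^-\ge\phi_{\rm May}(\Theta-C_0\log\ell).$$

In case (b), the upper and lower limits of the quenched complexity $S^{-1}\mathbb E\log(1+\mathcal N^\pm)$ are therefore both
$$
\frac1{\sigma^2(1+\gamma)^2}\left[\frac{2\gamma}{1+\gamma}\log\sigma-2\sqrt{\log\sigma}+O(\log\log\sigma)\right].
$$
Part (a) shows that (2) is necessary at large $\sigma$, up to a constant factor.

The upper bounds use the following result, proved in Appendix B.

**Theorem 4 (May's bound for all equilibria).** Let $|\gamma|<1$, $\sigma>0$, $\mu\in\mathbb R$ and $\varepsilon,\Lambda>0$. For large $S$, the expected number of equilibria counted by $\mathcal N^+$ that have $\phi\ge\phi_{\rm May}+\varepsilon$ is at most $e^{-\Lambda S}$.

It has been argued that abundances do not affect the stability of large random communities [14, 15]. This is not automatic for $J$. A positive diagonal factor can stabilize an unstable matrix [16], and here there are exponentially many such factors, all depending on $W$.

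## 3 Constructing stable equilibria: the second moment calculation

The mechanism is the following. At small diversity, choosing the support gives an entropy of about $L=\log(1/\phi)$ per coexisting species. Keeping the other species out requires a threshold $t\approx\sqrt{2L}$ on their Gaussian fields. The coexisting species must all have fields close to $t+b$. This is a fluctuation of a single collective mode, whose variance is $1+\gamma$, so it costs only $(t+b)^2/[2(1+\gamma)]$ per species. At $b=1+\gamma$, entropy minus cost is approximately $\Theta$.

We now prove Theorem 3(b), and we assume its hypotheses throughout this section. Set $k=\lfloor S\phi_{\rm May}(1+1/\ell)^{-2}\rfloor$ and
$$
L=\log\frac Sk,\quad t=\sqrt{2L+250\log L},\quad T=t+b,\quad \eta=L^{-20},\quad\delta=L^{-60},\quad X=\frac W{\sqrt k}.
$$
Then $L=2\ell+O(1)$, and by the choice of $\sigma_0$ it exceeds any prescribed absolute constant. Moreover,
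$$
(1+\gamma)(1+2/L)\le b\le2.1,\qquad \theta:=L-\frac{T^2}{2(1+\gamma)}=\Theta+O(\log L).
$$
Taking $C_0$ large, we may assume $\theta\ge1100\log L$.

### 3.1 Seeds and their first two moments

For a set $I$ of size $k$, let $\mathbf e=\mathbf 1_I/\sqrt k$ and $y=W\mathbf e$. We call $I$ a *seed* if the event
$$
E_I=\{\,|y_I-T\mathbf 1_I|\le\delta\sqrt k\,\}
$$
occurs. Let $Z_0$ be the number of seeds.

**Lemma 5.** We have $\mathbb EZ_0\ge e^{k(\theta-61\log L)}$ and $\mathbb EZ_0^2\le e^{4T\delta k}(\mathbb EZ_0)^2$.

*Proof.* The vector $y_I$ has covariance $\mathrm{Id}+\gamma\mathbf e\mathbf e^{\mathsf T}$. Let $\mathcal V$ be $(2\pi)^{-k/2}$ times the volume of a ball of radius $\delta\sqrt k$ in $\mathbb R^k$, so that $\mathcal V\ge2\delta^k$. Averaging the density over opposite points of the ball gives
$$
\mathbb P(E_I)\ge2^{-1/2}\,\mathcal V\,e^{-k(L-\theta)-k\delta^2/2}. \tag{3}
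$$
The first claim follows from $\binom Sk\ge e^{kL}$.

Now let $|I\cap I'|=j=\rho k$, and let $R_j=\mathbb P(E_I\cap E_{I'})/\mathbb P(E_I)^2$. The variable $\mathbf e^{\mathsf T}y+\mathbf e'^{\mathsf T}y'$ has variance $2(1+\gamma)(1+\rho^2)$. On $E_I\cap E_{I'}$ it is at least $2(T-\delta)\sqrt k$. The Gaussian cost of this deviation is $kQ$, where
$$
Q=\frac{(T-\delta)^2}{(1+\gamma)(1+\rho^2)}\ge2(L-\theta)-(L-\theta)\frac{2\rho^2}{1+\rho^2}-2T\delta .
$$

Suppose first that $\rho\le1/4$. For $i\in I$ and $i'\in I'$, the cross-covariance is $\mathbb E\,y_iy'_{i'}=\rho\,\delta_{ii'}+\gamma\,\mathbf e'_i\mathbf e_{i'}$. This matrix is supported on $I\cap I'$ and has norm at most $2\rho$. The covariance of $(y_I,y'_{I'})$ thus has determinant at least $(3/4)^j$. By Cauchy-Schwarz, the joint density on the two balls is at most $(2\pi)^{-k}e^{j}e^{-kQ}$. Since $2L\rho^2k\le Lj/2$, we get
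$$
R_j\le2\,e^{j}\phi^{-j/2}e^{3T\delta k}.
$$

For $\rho>1/4$ we use $\mathbb P(E_I\cap E_{I'})\le e^{-kQ}$. Here $1/9\le2\rho^2/(1+\rho^2)\le\rho$, and so
$$
R_j\le\phi^{-j}e^{k(121\log L-\theta/9)}.
$$

Two uniform $k$-sets share $j$ elements with probability at most $\binom kj\phi^j$. Therefore
$$
\frac{\mathbb EZ_0^2}{(\mathbb EZ_0)^2}\le2e^{3T\delta k}(1+e\sqrt\phi)^k+2^ke^{k(121\log L-\theta/9)}\le e^{4T\delta k},
$$
because $\sqrt\phi=e^{-L/2}$ is much smaller than $\delta$. ∎

### 3.2 Good seeds

Let $\Pi=\mathrm{Id}-\mathbf e\mathbf e^{\mathsf T}$. We use the same symbols for the restrictions of $\mathbf e$ and $\Pi$ to $\mathbb C^K$ when $K\supset I$. A set $K\supset I$ and a complex diagonal matrix $\Gamma$ on $\mathbb C^K$ form an *admissible pair* if
$$
|K|\le(1+\eta)k,\qquad\|\Gamma\|\le1/b,\qquad|\Pi\Gamma\mathbf e|\le\eta .
$$
A seed is *good* if it satisfies three conditions.

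**(G1)** $\|X_{I_1I_2}\|\le L/2$ whenever $|I_1|,|I_2|\le2k$.

**(G2)** $\sum_{i\notin I}(y_i-t+1/L)_+^2\le\delta^2k$, and $|y_{I_1}|\le L^{-9}\sqrt k$ for every $I_1\subset I^c$ with $|I_1|\le\eta k$.

**(G3)** $s_1(\mathrm{Id}-\Gamma\Pi X_{KK}\Pi)\ge2L^{-3}$ for every admissible pair.

**Lemma 6.** $\mathbb P(I\text{ is good}\mid E_I)\ge1/2$.

*Proof.* By Gaussian concentration and a union bound, (G1) fails with unconditional probability at most $e^{CkL-ckL^2}$. This is negligible compared with (3).

The entries of $y_{I^c}$ are independent standard Gaussians, independent of $E_I$. The sum in (G2) has mean at most $Se^{-(t-1/L)^2/2}\le kL^{-124}$, so Markov's inequality applies. For the second part of (G2) there are at most $e^{2\eta kL}$ sets, each failing with probability at most $e^{-\eta kL^2/5}$.

Condition (G3) depends only on $\Pi W\Pi$, which is independent of $W\mathbf e$. We show in Appendix A that its probability tends to one. ∎

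### 3.3 From a seed to an exact equilibrium

The next statement is deterministic, apart from the null event excluded in Section 2.1.

**Proposition 7.** Suppose that $I$ is a good seed for some real matrix $X'$ with $\|X-X'\|\le L^{-29}$. Then (1) has an uninvadable equilibrium for which $H$ and $J$ are stable, and whose support $K_0$ satisfies $|K_0\triangle I|\le L^{-42}k$.

*Proof.* **Step 1: a linear estimate.** Let $(K,\Gamma)$ be admissible and put $A=X_{KK}$. The hypotheses give (G1) for $X$ with $L$ in place of $L/2$. They also give
$$
|A\mathbf e-T\mathbf e|\le2L^{-9},\qquad\|(\mathrm{Id}-\Gamma\Pi A\Pi)^{-1}\|\le L^3. \tag{4}
$$
For $w\in\mathbb C^K$ and $f=w-\Gamma Aw$ we have
$$
(\mathrm{Id}-\Gamma\Pi A\Pi)w=f+(\mathbf e^{\mathsf T}Aw)\,\Gamma\mathbf e+(\mathbf e^{\mathsf T}w)\,\Gamma\Pi A\mathbf e .
$$
Up to a multiple of $\mathbf e$, the right side has norm at most $|\Pi f|+(\eta L+2L^{-9})|w|$. The operator on the left fixes $\mathbf e$. Hence
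$$
|\Pi w|\le L^3|\Pi f|+L^{-5}|w|. \tag{5}
$$

**Step 2: existence.** On $\mathbb R^S$ define
$$
\Psi(x)=x+t\mathbf 1-Xx_+/b,\qquad\|x\|_*=k^{-1/2}\max_{|I_1|\le2k}|x_{I_1}| .
$$
Let $x^0_i=b$ on $I$, and $x_i^0=\min(y_i-t,-1/L)$ outside $I$. Then $\Psi(x^0)_i$ equals $T-y_i$ on $I$, and $-(y_i-t+1/L)_+$ outside $I$. Consequently
$$
\|\Psi(x^0)\|_*\le2\delta+L^{-29}<L^{-28}.
$$

Consider the ball $\mathcal B=\{\|x-x^0\|_*\le L^{-22}\}$. Since $|x_i^0|\ge1/L$ for all $i$, a point of $\mathcal B$ differs in sign from $x^0$ in at most $L^{-42}k$ coordinates. For $x,x'\in\mathcal B$, write
$$w=(x_+-x'_+)/b=\Gamma(x-x').$$
Here $\Gamma$ is diagonal with entries in $[0,1/b]$, and it agrees with $\mathrm{diag}(\mathbf 1_I)/b$ outside at most $2L^{-42}k$ coordinates. With $K=I\cup\operatorname{supp}\Gamma$ the pair is admissible, and $|\Gamma\mathbf e-\mathbf e/b|\le\eta$.

Let $r=\Psi(x)-\Psi(x')=x-x'-Xw$. Then $f=w-\Gamma Aw=\Gamma r_K$. By (4), the vector $(\mathrm{Id}-\Gamma A)\mathbf e$ is within $T\eta+2L^{-9}$ of $-(t/b)\mathbf e$, so its norm is at least one. It follows that $|w|\le|f|+2L|\Pi w|$, and (5) gives $|w|\le3L^4|f|$. Therefore
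$$
\|x-x'\|_*\le\|r\|_*+L|w|/\sqrt k\le L^6\,\|\Psi(x)-\Psi(x')\|_* .
$$
Thus $\Psi$ is injective on $\mathcal B$, and it maps $\partial\mathcal B$ to distance at least $L^{-28}$ from $\Psi(x^0)$. By invariance of domain, $\Psi$ has a zero $x\in\mathcal B$.

Put $v=x_+/b$, $\bar v=k^{-1}\sum_iv_i$ and $\mu'=\mu/(b\sigma^2)$. We have $|v-\mathbf 1_I|\le L^{-22}\sqrt k$, and (2) gives $\mu'\ge2t$. So $\lambda=\kappa b/(\mu'\bar v-t)$ is positive. Substituting $N=\lambda v$ in (1) yields
$$F(N)=(\lambda/b)(x-x_+).$$
Hence $N$ is an uninvadable equilibrium, and its support $K_0$ is as claimed.

**Step 3: stability.** Let $K=K_0\cup I$ and $\mathbf e'=\mathbf 1_K/\sqrt k$. Up to positive factors, $H$ and $J$ are the restrictions to $K_0$ of
$$-\mathrm{diag}(d)\,(b+\mu'\mathbf e'\mathbf e'^{\mathsf T}-A),$$
with $d=\mathbf 1_{K_0}$ and $d=v$ respectively. Suppose that this restriction has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. Let $w$ be a unit eigenvector, extended by zero to $K$.

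Set $\Gamma_{ii}=d_i/(z+bd_i)$ on $K_0$, and $\Gamma_{ii}=0$ on $K\setminus K_0$. The eigenvalue equation becomes
$$
f=w-\Gamma Aw=-\mu'(\mathbf e'^{\mathsf T}w)\,\Gamma\mathbf e'.
$$
Let $\zeta=1/(z+b)$. Because $\operatorname{Re}z\ge0$, we have $|\Gamma_{ii}|\le1/b$ and $|\Gamma_{ii}-\zeta|\le|\zeta||d_i-1|$. Both $|d-\mathbf 1_I|$ and $|\mathbf 1_K-\mathbf 1_I|$ are at most $L^{-21}\sqrt k$. So the pair is admissible, and $|\Gamma\mathbf e'-\zeta\mathbf e|\le\eta|\zeta|$.

It follows that $|\Pi f|\le2\eta|f|\le2\eta(1+L)$, and (5) gives $|\Pi w|\le2L^{-5}$. In particular $|\mathbf e'^{\mathsf T}w|^2\ge3/4$ and $|w^*Aw-T|\le1$. On the other hand, the eigenvalue equation implies
$$
z\sum_{i\in K_0}\frac{|w_i|^2}{d_i}+b+\mu'|\mathbf e'^{\mathsf T}w|^2=w^*Aw .
$$
Taking real parts gives $b+\frac32t\le b+t+1$, which is false. ∎

### 3.4 From rare samples to typical ones

Let $\mathcal G$ be the set of matrices $W$ with at least $\mathbb EZ_0/4$ good seeds. Lemmas 5 and 6 and the Paley-Zygmund inequality give $\mathbb P(\mathcal G)\ge e^{-4T\delta k}/16$.

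In the Frobenius norm, $W$ is a $\sqrt2$-Lipschitz image of a standard Gaussian vector. Gaussian concentration therefore yields
$$
\mathbb P\big(\operatorname{dist}_F(W,\mathcal G)\ge L^{-29}\sqrt k\big)\le\frac{e^{-L^{-58}k/8}}{\mathbb P(\mathcal G)}\le e^{-cS}.
$$
Outside this event, Proposition 7 applies to all good seeds of one nearby matrix. A given support $K_0$ arises from at most $(eS/\eta k)^{\eta k}\le e^k$ seeds. Hence $\mathcal N^-\ge e^{k(\theta-63\log L)}$. Since $k=S\phi_{\rm May}(1-O(1/\ell))$ and $\theta\le L$, this proves Theorem 3(b). ∎

## 4 Excluding stable equilibria: the Kac-Rice calculation

### 4.1 The formula and the determinant

Now $k$ is arbitrary, $b=\sqrt{S/k}/\sigma$, and $t$ is a variable. For a support $I$ of size $k$ we write $X=W_{II}/\sqrt k$ and $\mathbf e=\mathbf 1/\sqrt k\in\mathbb R^k$. To an equilibrium we associate
$$
u=\frac{N_I}{|N|},\qquad v=\sqrt k\,u,\qquad\bar v=\frac1k\sum_iv_i,\qquad t=\frac{\sqrt S}{\sigma|N|}\Big(\frac\mu S\sum_iN_i-\kappa\Big).
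$$
The vector $v$ lies on $\mathbb S=\{v\in(0,\infty)^k:|v|^2=k\}$. The conditions for an uninvadable equilibrium become $Xv=t\mathbf 1+bv$, together with $(Wu)_i<t$ for $i\notin I$. Since $\kappa>0$ and $\bar v\le1$, we also have
$$
t\le\mu_+/(b\sigma^2). \tag{6}
$$

The map $(v,t)\mapsto Xv-bv-t\mathbf 1$ has Jacobian $\sqrt k\,|\det B|$, where
$$
B=(b-X)(\mathrm{Id}-uu^{\mathsf T})+\mathbf eu^{\mathsf T}.
$$
Let $\mathcal P$ be a property of $(X,v,t)$. By the Kac-Rice formula [17], the expected number of uninvadable equilibria with $k$ species and property $\mathcal P$ is at most
$$
\sqrt k\binom Sk\int_{\mathbb R}dt\int_{\mathbb S}dv\;\Phi(t)^{S-k}\,p(v,t)\;\mathbb E\big[\,|\det B|\,\mathbf 1_{\mathcal P}\,\big|\,Xv=t\mathbf 1+bv\big]. \tag{7}
$$
Here $p$ is the density of $Xv$ at $t\mathbf 1+bv$. With $\tilde\gamma=\gamma/(1+\gamma)$, it equals
$$
p(v,t)=(1+\gamma)^{-1/2}\,e^{k\tilde\gamma(t\bar v+b)^2/2}\prod_ig(t+bv_i).
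$$

Elliptic matrices converge in $*$-distribution to an elliptic element $\mathsf x$ of a von Neumann algebra with trace $\tau$. Its Brown measure is uniform on the ellipse with semi-axes $1\pm\gamma$ [18]. The potential $U(b)=\tau\log|b-\mathsf x|$ is then the integral evaluated in [1]:
$$
U(b)=\begin{cases}\dfrac{b^2}{2(1+\gamma)}-\dfrac12,&b\le1+\gamma,\\[2mm] V(b),&b\ge1+\gamma,\end{cases}\qquad V(b)=\log\omega+\frac\gamma{2\omega^2},\quad\omega=\frac{b+\sqrt{b^2-4\gamma}}2. \tag{8}
$$
Note that $b=\omega+\gamma/\omega$, that $\omega=1$ at $b=1+\gamma$, and that $V$ is defined whenever $b^2\ge4\gamma$.

**Lemma 8.** Uniformly in $k,v,t$, the conditional $L^2$ norm of $\det B$ is at most $(1+|t|)\,e^{kU(b)+o(S)}$.

*Proof.* Use an orthonormal basis that starts with $u$. The first row of $B$ has conditional $L^2$ norm at most $2+|t|$. The other rows depend only on the compression $X'$ of $X$ to $u^\perp$. This compression is elliptic, and it is independent of $Xu$ and of the first row.

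For any $\varepsilon>0$, the volume spanned by the other rows is at most
$$
(1+1/\varepsilon)^{1/2}\det\big((b-X')(b-X')^{\mathsf T}+\varepsilon\big)^{1/2}.
$$
The logarithm of this expression is an $O_\varepsilon(1)$-Lipschitz function of standard Gaussian variables, so it has $O_\varepsilon(1)$ subgaussian fluctuations. Its mean divided by $k$ tends to $\frac12\tau\log(|b-\mathsf x|^2+\varepsilon)$, which decreases to $U(b)$ as $\varepsilon\to0$. Both limits are locally uniform in $b$. This proves the claim for $k\ge\varepsilon'S$, for any fixed $\varepsilon'>0$.

For $k<\varepsilon'S$ we bound the $L^2$ norm of the volume by $(b+C)^k$. This loses at most a factor $e^{C'\varepsilon'S}$, and $\varepsilon'$ is arbitrary. ∎

From now on $\lesssim$ hides factors polynomial in $S$. Suppose that $h\ge0$ is nonincreasing along all rays, or nondecreasing along all rays, and that $0\le\lambda=O(S)$. Then
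$$
\int_{\mathbb S}h\,dv\lesssim e^{\lambda k/2}\int_{(0,\infty)^k}h(v)\,e^{-\lambda|v|^2/2}\,dv. \tag{9}
$$
To see this, restrict the right side to $|v|^2\le k$ in the first case, and to $k\le|v|^2\le k+1/S$ in the second.

By Theorem 4, in the rest of this section we need only consider $b\ge1+\gamma-\varepsilon$. We may choose $\varepsilon>0$ as small as we like in terms of $\gamma$ and $\sigma$.

### 4.2 Non-positive or small reciprocity: comparison with independent fields

**Proposition 9.** Theorem 1(i) holds. Moreover, for every $\bar\sigma$ there is $\bar\gamma>0$ such that the parameters are fragile whenever $0<\gamma<\bar\gamma$ and $\sigma_c<\sigma\le\bar\sigma$, for every $\mu$.

*Proof.* Let $\Delta=t\bar v+\omega-1/\omega$. Completing the square, with $b=\omega+\gamma/\omega$, gives the identity
$$
e^{kV(b)}\,e^{k\tilde\gamma(t\bar v+b)^2/2}\prod_ig(t+bv_i)=e^{k\tilde\gamma\Delta^2/2}\prod_i\omega\,g(t+\omega v_i).
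$$
The difference $U-V$ tends to zero with $\varepsilon$, uniformly in our range of $b$. It therefore suffices to bound
$$
\int e^{k\tilde\gamma\Delta^2/2}\,d\mathcal Q,\qquad d\mathcal Q=(1+|t|)\binom Sk\Phi(t)^{S-k}\prod_i\omega\,g(t+\omega v_i)\,dv\,dt, \tag{10}
$$
at a rate that does not deteriorate as $\varepsilon\to0$.

Let $\beta(t)=\binom Sk\bar\Phi(t)^k\Phi(t)^{S-k}$. Let $\xi_t$ be the overshoot of a standard Gaussian conditioned to exceed $t$. It decreases stochastically in $t$, and integration by parts gives
$$
\mathbb E[(t+\xi_t)\xi_t]=1. \tag{11}
$$
Apply (9) with $h=e^{-t\omega\sum v_i}$ and $\lambda=(1-a)\omega^2$, where $0\le a<1$. The marginal density $q(t)$ of $\mathcal Q$ then satisfies
$$
q(t)\lesssim(1+|t|)\,\beta(t)\,\big[\mathbb E\,e^{a(\xi_t^2-\omega^2)/2}\big]^k. \tag{12}
$$
For $k<S$ we have $\beta(t)\le S\bar\Phi(|t|)$. Taking $a=0$ shows that $\mathcal Q$ has at most polynomial mass. The case $k=S$ contributes at most one equilibrium.

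Suppose now that $\sigma>\sigma_c$, so that $\phi_{\rm May}<1/2$. Choose $t_0\in(0,1)$ with $\bar\Phi(t_0)>\phi_{\rm May}$. By (11), $\mathbb E\xi_{t_0}^2<1$. For small $\varepsilon$ there are two cases.

- If $t\le t_0$, the binomial probability $\beta(t)$ is exponentially small, uniformly in $t$ and $k$.
- If $t\ge t_0$, then $\omega^2$ exceeds $\mathbb E\xi_{t_0}^2$ by a fixed amount. A small fixed $a$ bounds the last factor in (12) by $e^{-ck\omega^2}$, and $k\omega^2\ge kb^2/4=S/(4\sigma^2)$.

So for every $\gamma$ and every $\sigma>\sigma_c$,
$$
\mathcal Q(\mathbb S\times\mathbb R)\le e^{-cS}. \tag{13}
$$
If $\gamma\le0$, the exponential in (10) is at most one. This proves both claims of Theorem 1(i).

Now let $\gamma>0$ and $\sigma_c<\sigma\le\bar\sigma$. We may assume $\omega^2\ge0.9$. Consider first $|t|\ge1$. For $t\le-1$ we have $\beta\le(4\Phi\bar\Phi)^{S/2}\le e^{-cSt^2}$. For $t\ge1$ we use $\mathbb E\xi_1^2<1/2$ in (12), together with $\beta\le\min(1,2^Se^{-kt^2/2})$. In both cases
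$$q(t)\lesssim(1+|t|)\,e^{-c_1(kt^2+S)},$$
where $c_1$ depends only on $\bar\sigma$. Also $k\Delta^2/2\le kt^2+CS$ with $C$ absolute, since $k\omega^2\le S/\sigma^2\le2S$. For small $\bar\gamma$, this region contributes an exponentially small amount to (10).

For $|t|\le1$, observe that
$$k\omega\Delta=\sum_i\big[(t+\omega v_i)\,\omega v_i-1\big].$$
By (11), the corresponding function of $\xi_t$ has mean zero. So (9) gives
$$\int_{|t|\le1}e^{ak\omega\Delta}\,d\mathcal Q\lesssim e^{Ca^2k}\qquad\text{for }|a|\le1/4,$$
with $C$ absolute. Since $|\Delta|\le4\omega$, we may take $a=\pm cs/\omega$ with $c$ small. This yields $\mathcal Q(|t|\le1,\ |\Delta|\ge s)\lesssim e^{-c_2ks^2}$ for all $s\ge0$, with $c_2$ absolute. Hence $\int_{|t|\le1}e^{k\tilde\gamma\Delta^2}d\mathcal Q\lesssim1$ when $\gamma<c_2$. Cauchy-Schwarz and (13) complete the proof. ∎

### 4.3 Large variability: proof of Theorem 3(a)

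Let $\gamma\ge0$ and $\sigma\ge\sigma_0$. From (8), $V(b)\le\log b$ for $b\ge1+\gamma$. We choose $\varepsilon$ so that
$$b':=\frac b{1+\gamma}\ge1-\frac1\ell,\qquad U(b)\le\log b+\frac1\ell$$
throughout our range. Write $L=\log(1/\phi)=2\ell+2\log b$.

**Low thresholds.** If $t\le\sqrt\ell$, then $\Phi(t)^{S-k}\le\Phi(t)e^{-S/\sigma}$ and $p\le1$. The other factors in (7) contribute at most
$$(1+|t|)\binom Sk(Cb)^ke^{o(S)}\le(1+|t|)\,e^{C'S\ell/\sigma^2}.$$
This region is therefore exponentially negligible. By (6), it contains all the remaining equilibria when $\mu\le\frac12\sigma^2\sqrt\ell$. This proves fragility in that case.

**High thresholds.** If $t\ge\sqrt\ell$, then $g(t)\le t(1+1/\ell)\bar\Phi(t)$. Moreover $\beta(t)\le e^{-k\psi}$, where
$$\psi=\tfrac12(t^2-t_*^2)_+,\qquad t_*^2=2L+2.$$
By (9) with $h=e^{k-\sum v_i/a}$ and $\lambda=0$, the set $\{v\in\mathbb S:\bar v\le a\}$ has area $\lesssim(ea)^k$. Slice the range $k^{-1/2}\le\bar v\le1$ geometrically, with ratio $1+1/k$. This bounds the contribution to (7) by
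$$e^{o(S)}\int_{\sqrt\ell}^\infty(1+t)\sup_{0<a\le1}e^{k\mathcal A}\,dt,$$
where
$$
\mathcal A=-\psi+\log(eabt)+\frac{\tilde\gamma}2(ta)^2-b'ta-\frac{b^2}{2(1+\gamma)}+\frac2\ell. \tag{14}
$$

The convex function $s\mapsto\tilde\gamma s^2/2-b's$ vanishes at zero, and its value at $t_*$ is at most $\Theta+|\log b|+2$. Between $t_*$ and $t$ it increases by at most $\psi/2$, because $\tilde\gamma\le1/2$. Using also $\log t\le\log t_*+\psi/4$, we obtain
$$
\mathcal A\le\Theta_++\log\ell-\tfrac18(b^2+\psi). \tag{15}
$$
Since $k\le S\phi_{\rm May}(1-1/\ell)^{-2}$ and $\Theta\le\ell$, this proves the upper bound on the complexity.

**The fragile side.** Suppose that $\Theta\le-C_0\log\ell$, so that $\gamma=O(\ell^{-1/2})$. We claim that
$$\mathcal A\le-(b^2+\psi)/16.$$
This suffices, because $kb^2=S/\sigma^2$.

If $b^2+\psi\ge16\log\ell$, the claim follows from (15). Otherwise $t^2\le4\ell+O(\log\ell)$, and the hypothesis on $\Theta$ gives
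$$\tilde\gamma t/2\le b'(1-\vartheta),\qquad\vartheta=\frac{C_0\log\ell}{4\sqrt\ell}\le1 .$$
The second, third and fourth terms of (14) then sum to at most
$$
\log(eabt)-b'ta\,(1-a+\vartheta a).
$$
For $a\ge1/4$ this is at most $\log\ell-(C_0/20)\log\ell\le0$. For $a\le1/4$, maximizing over the product $ta$ bounds it by $\log[4(1+\gamma)/3]\le0.3$. In both cases
$$\mathcal A\le-\psi+0.3+\frac2\ell-\frac{b^2}{2(1+\gamma)}\le-\psi-\frac{b^2}8.$$
This proves the claim and completes the proof of Theorem 3. ∎

## 5 The resulting phase diagram

Theorem 1(i) is contained in Proposition 9. Theorem 1(ii) follows from Theorem 3(b), since for fixed $\gamma>0$ the quantity $\Theta$ grows linearly in $\ell$.

To prove Theorem 2, set
$$
\gamma_\pm(\ell)=\frac1{\sqrt\ell}\pm\frac{C_0\log\ell}{2\ell}.
$$
Enlarge $\sigma_0$ so that both functions are decreasing for $\ell\ge\log\sigma_0$. For $\sigma\ge\sigma_0$, Theorem 3 gives fragility when $\tilde\gamma\le\gamma_-(\ell)$. It gives robustness when $\tilde\gamma>\gamma_+(\ell)$ and (2) holds.

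At $\ell_\pm=\gamma^{-2}\pm C\gamma^{-1}\log(1/\gamma)$ we have, as $\gamma\to0$,
$$
\gamma_\pm(\ell_\pm)=\gamma\mp\big(C/2-C_0+o(1)\big)\gamma^2\log(1/\gamma),\qquad\tilde\gamma=\gamma+O(\gamma^2).
$$
The choice $C=2C_0+1$ thus proves both parts for $\sigma\ge\sigma_0$. Proposition 9 with $\bar\sigma=\sigma_0$ covers the remaining range $\sigma_c<\sigma\le\sigma_0$. ∎

These results are consistent with the annealed formula of [1], of which (7) is a reparametrization. What fails is the extrapolation to $\sigma=\infty$. Along the transition line, $1/\sigma$ behaves as $\exp[-(1+o(1))/\gamma^2]$. On a linear plot such a curve appears to vanish at a positive $\gamma$. As an indication only, since Theorem 2 is asymptotic, $e^{-1/\gamma^2}$ is already below $10^{-3}$ at $\gamma=0.373$.

## 6 Conclusions

In the Gaussian model with equal carrying capacities, the sign of the reciprocity decides whether exponential multistability can occur. Any $\gamma\in(0,1)$ produces it in typical samples, once the variability and the mean competition are large enough. No $\gamma\in(-1,0]$ does. Under (2), the quenched and annealed complexities of stable equilibria share their first two terms at large $\sigma$.

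Our constants are not optimized. We do not locate the transition at moderate $\gamma$ and $\sigma$, nor do we prove that the quenched complexity converges at fixed parameters. The role of the stable equilibria in the dynamics also remains open. Those constructed in Section 3 are local attractors with nearly equal abundances, and we do not know whether a trajectory started from a generic condition reaches one of them in subexponential time.

## Appendix A. Invertibility up to May's bound: condition (G3)

**Lemma 10.** Let $0\le\gamma<1$ and $0<\varepsilon\le1$. Let $X$ be $n\times n$ elliptic of variance $1/n$, with $n\ge n_0(\gamma,\varepsilon)$. For every complex diagonal $\Gamma$ with $\|\Gamma\|\le[(1+\gamma)(1+\varepsilon)]^{-1}$,
$$
\mathbb P\big(s_1(\mathrm{Id}-\Gamma X)\le c\varepsilon^2\big)\le e^{-c\varepsilon^4n},
$$
where $c>0$ is absolute.

*Proof.* The norm of a polynomial in independent symmetric and antisymmetric Gaussian matrices converges almost surely to the norm of its free limit [19]. Thus $\|X^p\|\to\|\mathsf x^p\|$ for each $p$.

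On Fock space we can write $\mathsf x=l_1+l_2^*$, where $l_1,l_2$ are isometries with $l_2^*l_1=\gamma$. The operators $P_r=\sum_{i+j=r}l_1^i(l_2^*)^j$, with $P_{-1}=0$, satisfy
$$\|P_r\|\le r+1,\qquad\mathsf xP_r=P_{r+1}+\gamma P_{r-1}.$$
By induction, $\mathsf x^p$ is a nonnegative combination of $P_0,\dots,P_p$ of total weight at most $(1+\gamma)^p$. Hence $\|\mathsf x^p\|\le(p+1)(1+\gamma)^p$.

The function $\|X^p\|$ is Lipschitz on $\{\|X\|\le3\}$, so fixed deviations from its limit are exponentially unlikely. Together with the Gaussian tail of $\|X\|$, this gives convergence in $L^{2q}$ for $q=\lceil\log^2n\rceil$.

All covariances of the entries of $X$ are nonnegative. Wick's formula therefore gives, term by term,
$$
\mathbb E\|(\Gamma X)^p\|^{2q}\le\mathbb E\operatorname{Tr}|(\Gamma X)^p|^{2q}\le\|\Gamma\|^{2pq}\,\mathbb E\operatorname{Tr}|X^p|^{2q}\le n\|\Gamma\|^{2pq}\,\mathbb E\|X^p\|^{2q}.
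$$
By Markov's inequality, for each fixed $p$ we have $\|(\Gamma X)^p\|\le(p+2)(1+\varepsilon)^{-p}$ with probability tending to one, uniformly in $\Gamma$.

Choose $p$ so that this bound is at most $1/2$. With probability tending to one,
$$
\|(\mathrm{Id}-\Gamma X)^{-1}\|\le2\sum_{j<p}\|(\Gamma X)^j\|\le C\varepsilon^{-2}.
$$
Finally, $s_1(\mathrm{Id}-\Gamma X)$ is a $\sqrt{2/n}$-Lipschitz function of standard Gaussian variables. Concentration around its median gives the claim. ∎

We return to the notation of Section 3. Given an admissible pair, let $\zeta=\mathbf e^{\mathsf T}\Gamma\mathbf e$. Since $\sum_{i\in I}|\Gamma_{ii}-\zeta|^2\le\eta^2k$, the set
$$I_0=\{i\in I:|\Gamma_{ii}-\zeta|\le\sqrt\eta\}$$
has at least $(1-\eta)k$ elements.

Replace $\Gamma$ by a diagonal matrix $\Gamma'$ that is constant on $I_0$ and has entries in a fixed $\sqrt\eta$-net of the disc of radius $1/b$. This can be done with $\|\Gamma-\Gamma'\|\le2\sqrt\eta$. Replace $\Pi$ by the projection $\Pi_0$ orthogonal to $\mathbf 1_{I_0}$, so that $\|\Pi-\Pi_0\|\le\sqrt\eta$. There are at most $e^{3\eta Lk}$ triples $(K,I_0,\Gamma')$.

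For each triple, $\Gamma'$ is diagonal in a real orthonormal basis containing the direction of $\mathbf 1_{I_0}$. In that basis,
$$\mathrm{Id}-\Gamma'\Pi_0X_{KK}\Pi_0=1\oplus(\mathrm{Id}-\Gamma''X''),$$
where $\Gamma''$ is diagonal and $X''$ is elliptic of size $|K|-1$ and variance $1/k$. Since $b\ge(1+\gamma)(1+2/L)$, Lemma 10 applies after rescaling, with $\varepsilon=1/L$.

So, except with probability $e^{-c'L^{-4}k}$, this matrix has $s_1\ge cL^{-2}$, and also $\|X_{KK}\|\le4$. The union bound succeeds because $\eta L=L^{-19}$. Undoing the two replacements changes $s_1$ by at most $16\sqrt\eta=16L^{-10}$. Hence (G3) holds with probability tending to one. ∎

## Appendix B. Instability beyond May's bound: proof of Theorem 4

### B.1 A superexponential estimate

**Proposition 11.** Fix $|\gamma|<1$ and $\varepsilon,R,\Lambda>0$. Let $X$ be $k\times k$ elliptic of variance $1/k$, conditioned on $Xu=y$ for a unit vector $u$. Put $\Pi=\mathrm{Id}-uu^{\mathsf T}$ and $B=(b-X)\Pi+fu^{\mathsf T}$. Let $D=\mathrm{diag}(d_i)$ be positive. Assume that these data are real and deterministic, and that
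$$
\varepsilon\le b\le1+\gamma-\varepsilon,\qquad|y|,|f|\le R,\qquad\frac1k\sum_id_i^2=1,\qquad\frac1k\sum_i\log_+\frac1{d_i}\le R.
$$
Then, for large $k$ and uniformly in the data, the probability that $DB$ has no eigenvalue with negative real part is at most $e^{-\Lambda k}$.

The proof follows the Hermitization scheme used for the circular law [20]. At a single point, the bound on the least singular value is too weak for our purpose. We therefore use many points at once.

*Proof.* Suppose that the bound fails along a sequence $k\to\infty$. Passing to a subsequence, we may assume that $b$ converges, and that the empirical law of the $d_i$ converges to a law on $(0,\infty)$. Let $\mathsf d$ have this law and be free from $\mathsf x$.

Call an event *negligible* if its probability is $o(e^{-\Lambda k})$. Fix $R'$ such that $\{\|B\|>R'\}$ is negligible. For $z>0$ define
$$
Q_z=zD^{-1}+B,\qquad M_z=(zD^{-1}+b)^{-1}Q_z,\qquad h_k(z)=\frac1k\log|\det M_z|=\frac1k\log\frac{|\det(z+DB)|}{\det(z+bD)}.
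$$
For $z\ge0$, let $\Gamma_z=\mathsf d/(z+b\mathsf d)$ and $h(z)=\tau\log|1-\Gamma_z\mathsf x|$.

**Step 1: all but the smallest singular values.** The matrix $b-B$ is a bounded-rank perturbation of an unconditioned elliptic matrix. By asymptotic freeness and concentration of spectral measures [21], the singular value distribution of $M_z$ converges to the law of $|1-\Gamma_z\mathsf x|$. Fixed deviations have probability at most $e^{-ck^2}$.

Write $X=Y+\sqrt{1-|\gamma|}\,G$. Here $G$ has independent $N(0,1/k)$ entries, and $Y$ is an independent symmetric or antisymmetric Gaussian matrix. The matrix $G\Pi$ is independent of $(Y,Gu)$, so the conditioning does not affect it.

We use [22, Theorem 1.4G]. It states that if $M$ is a deterministic real $n\times n$ matrix, $G_n$ has independent $N(0,1/n)$ entries and $a>0$, then
$$\mathbb P\big(s_j(M+aG_n)\le s\big)\le\big(\sqrt{2e}\,ns/(ja)\big)^{j^2}.$$
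Apply this to the compression of $Q_z$ to $u^\perp$, and use interlacing. Outside a negligible event,
$$
s_{j+1}(Q_z)\ge c\,\frac jk\,e^{-(\Lambda+1)k/j^2}\qquad(1\le j<k). \tag{16}
$$
Since $M_z^{-1}=\mathrm{Id}+Q_z^{-1}(b-B)$, the same bound holds for $M_z$, with a smaller $c$ that does not depend on $z$.

This has two consequences. First, the law of $|1-\Gamma_z\mathsf x|$ gives mass at most $Cs$ to $[0,s]$, uniformly in $z$. The map $z\mapsto\Gamma_z$ is bounded and $L^2$-continuous on $[0,\infty)$, because $\mathsf d$ has no atom at zero. Hence $h$ is continuous on $[0,\infty)$.

Second, fix $\varepsilon'>0$. Choose $j_0$ with $\sum_{j\ge j_0}(\Lambda+1)/j^2\le\varepsilon'$, and set $\rho=\varepsilon'/j_0$. We bound the $j_0$ smallest singular values from below by the least one, and use (16) for the others. Outside a negligible event,
$$
s_1(Q_z)\ge e^{-\rho k}\quad\Longrightarrow\quad|h_k(z)-h(z)|\le3\varepsilon'. \tag{17}
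$$

**Step 2: the least singular value at many points.** For fixed distinct $z_1,\dots,z_m>0$, we claim that
$$
\mathbb P\big(\|B\|\le R',\ s_1(Q_{z_i})\le e^{-\rho k}\text{ for all }i\big)\le k^{O(1)}e^{-(m-1)\rho k}. \tag{18}
$$
Let $q$ be an independent uniform unit vector. Choose a real unit vector $n_i$ in the kernel of $(\mathrm{Id}-qq^{\mathsf T})Q_{z_i}$, as a measurable function of that matrix. Then $Q_{z_i}n_i=a_iq$ for some scalar $a_i$.

Suppose that the event in (18) occurs. With probability at least $1/2$, the vector $q$ has overlap at least $1/k$ in absolute value with a least left singular vector of every $Q_{z_i}$. In that case $|a_i|\le ke^{-\rho k}$, and so
$$|(z_i+DB)n_i|\le k^{3/2}e^{-\rho k}.$$
The $n_i$ are thus approximate eigenvectors of $DB$ for distinct eigenvalues. Apply $\prod_{j\ne i}(z_j+DB)$ to a linear combination of them, and use $\|DB\|\le R'\sqrt k$. This shows that the matrix with columns $n_1,\dots,n_m$ has least singular value at least $k^{-m}$. Consequently, the matrix with columns $\Pi n_1,\dots,\Pi n_m$ has $m-1$ singular values at least $k^{-m}$.

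This last property does not involve the Gaussian row $q^{\mathsf T}G\Pi$. Condition on everything except that row. When the property holds, the vector $(a_i)=(q^{\mathsf T}Q_{z_i}n_i)$ is Gaussian, with $m-1$ principal standard deviations at least $k^{-m-1}$. The probability that all $|a_i|\le ke^{-\rho k}$ is then at most $k^{O(1)}e^{-(m-1)\rho k}$. This proves (18). For large $m$, the event in (18) is negligible.

**Step 3: analyticity.** Fix $\varepsilon'$ and finitely many open intervals in $(0,\infty)$. The event in the proposition is not negligible. By (17) and (18), for large $k$ it contains a realization with $\|B\|\le R'$ for which every interval has a point where $|h_k-h|\le3\varepsilon'$.

For this realization, the eigenvalues $\lambda_i$ of $DB$ have nonnegative real parts, and $\sum|\lambda_i|^2\le R'^2k$. The function
$$\frac1k\sum_i\big[\log(z+\lambda_i)-\log(z+bd_i)\big]$$
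extends $h_k$ holomorphically to $\operatorname{Re}z>0$, with locally uniform bounds. Montel's theorem and a diagonal argument now show that **$h$ extends holomorphically to $\operatorname{Re}z>0$.**

**Step 4: the contradiction.** Let $\mathsf s$ be a standard semicircular element free from $\mathsf d$, and put $\mathsf x_0=\sqrt\gamma\,\mathsf s$. This element is anti-self-adjoint when $\gamma<0$. Let $h_0(z)=\tau\log|1-\Gamma_z\mathsf x_0|$.

Writing $\mathsf s=l+l^*$ with $l^*\Gamma_zl=\tau(\Gamma_z)$ gives
$$\|\Gamma_z^{1/2}\mathsf s\,\Gamma_z^{1/2}\|\le2\big(\|\Gamma_z\|\,\tau(\Gamma_z)\big)^{1/2},$$
which tends to zero as $z\to\infty$. The same bound applies to the two semicircular components of $\mathsf x$. So for large $z$,
$$h(z)=-\operatorname{Re}\sum_{p\ge1}\frac{\tau[(\Gamma_z\mathsf x)^p]}p,$$
and likewise for $h_0$. By the free Wick formula, these moments depend on $\mathsf x$ only through $\tau(\mathsf x^2)=\gamma=\tau(\mathsf x_0^2)$. Hence $h=h_0$ for large $z$.

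Next we show that $h_0$ is real analytic on $(0,\infty)$. If $\gamma\le0$, then $\Gamma_z^{1/2}\mathsf x_0\Gamma_z^{1/2}$ is anti-self-adjoint. So $1-\Gamma_z\mathsf x_0$ is invertible for all $z>0$, and analyticity follows.

If $\gamma>0$, let $\nu$ be the spectral law of the self-adjoint operator $\mathsf d^{1/2}(b-\mathsf x_0)\mathsf d^{1/2}$. By the norm bound above, its support is bounded below. The Fuglede-Kadison determinant is multiplicative on square-integrable operators [23], which gives
$$
h_0(z)=\int\log|z+\lambda|\,\nu(d\lambda)-\tau\log(z+b\mathsf d).
$$
By Step 3, the transform $\int(z+\lambda)^{-1}\nu(d\lambda)$ continues holomorphically from large $z$ to $\operatorname{Re}z>0$. Stieltjes inversion forces $\nu((-\infty,0))=0$. So $h_0$ is analytic on $(0,\infty)$. It also follows that $b-\mathsf x_0\ge0$, that is, $b\ge2\sqrt\gamma$.

In both cases $h=h_0$ on $(0,\infty)$. Let $z\to0$. The continuity of $h$ and the upper semicontinuity of $\tau\log|\cdot|$ give
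$$U(b)\le\tau\log|b-\mathsf x_0|=V(b).$$
But $U-V$ vanishes at $b=1+\gamma$. Below that point its derivative is $b/(1+\gamma)-1/\omega$, which is negative because $\omega<1$. So $U(b)>V(b)$, a contradiction. ∎

### B.2 Application to the equilibria

In the setting of Theorem 4 we have $k\ge\phi_{\rm May}S$, and $b$ lies in a compact subset of $(0,1+\gamma)$. Write $\mu'=\mu/(b\sigma^2)$, so that $-bH=b-X+\mu'\mathbf e\mathbf e^{\mathsf T}$.

For $H$, condition on $X\mathbf e$. Apply Proposition 11 with $u=\mathbf e$, $D=\mathrm{Id}$ and $f=(b+\mu')\mathbf e-X\mathbf e$, so that $B=-bH$. For large $R$, the constraints on $|y|$ and $|f|$ fail with probability decaying at any prescribed exponential rate. A union bound over the $2^S$ supports finishes this case.

For $J$, use (7) with $D=\mathrm{diag}(v)$, so that $D\mathbf e=u$. At an equilibrium we have $(b-X)u=-t\mathbf e$. Thus $u$ is an eigenvector of $D(b-X+\mu'\mathbf e\mathbf e^{\mathsf T})$, which is a positive multiple of $-J$. It is also an eigenvector of $DB$, with eigenvalue one. The two matrices induce the same map on the quotient by $u$. So if $J$ is not unstable, $DB$ has no eigenvalue with negative real part.

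By Lemma 8, the integrand in (7), including its prefactor, is at most $e^{CS}(1+|t|)e^{-kt^2/8}$. Apply (9) with $h=\prod_i\max(1,v_i^{-1/2})$ and $\lambda=1$. This shows that the set where $\sum_i\log_+(1/v_i)>Rk$ has area $\lesssim C^ke^{-Rk/2}$. For large $R$, this set and the region $|t|>R$ together contribute at most $e^{-(\Lambda+1)S}$.

On the remaining region we apply Cauchy-Schwarz, Lemma 8 and Proposition 11, the last with a sufficiently large exponent. Summing over $k$ proves Theorem 4. ∎
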